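# Higher-Order Frequentist Coverage of Bayesian Credible Sets in Partially Identified Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao and Simoni (2013) built a two-sided Bayesian credible set (BCS) for a convex identified set and proved that its frequentist coverage is at least nominal up to an $o(1)$ term. We find the order of this term under a Dirichlet process prior. When the moment functions are smooth and the binding ones have linearly independent gradients, coverage falls short of the nominal level by at most $O(1/n)$. An error of order $n^{-1/2}$ can occur, but it is always conservative, and both orders are attained. The identified set need not be convex, and its support function need not be differentiable.

We then allow any semialgebraic, or more generally o-minimal, model, with no constraint qualification. Outside a lower-dimensional set of reduced-form parameters, the coverage error is $O(1/n)$, and $J$ rounds of calibration of the credibility level reduce it to $O(n^{-J-1})$. The best order we know of in earlier work on confidence sets for identified sets is $n^{-1/2}$. The results assume finite moments and Cramér's condition.

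## 1 Introduction

In many econometric models the data determine a reduced-form parameter $\phi$, while the structural parameter $\theta$ is only known to belong to a set $\Theta(\phi)$. A posterior for $\phi$ induces a posterior for this set. Liao and Simoni (2013), hereafter LS, proposed to report the Hausdorff ball of posterior probability $1-\tau$ around an estimate $\Theta(\hat\phi)$. For convex sets this ball is a uniform band for the support function. LS linearize the support function in $\phi$, prove a Bernstein–von Mises theorem for it, and conclude in their Theorem 6.2 that the frequentist coverage is at least $1-\tau+o(1)$.

That theorem gives no rate, and it relies on a differentiable support function. The usual route to a rate is the Edgeworth theory for smooth functions of means. It does not apply, because the Hausdorff distance is a max–min whose level sets have corners that move with $\phi$. This paper obtains sharp rates in spite of this, for a much larger class of identified sets.

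The Bayesian results that followed LS are of first order. Liao and Simoni (2019) treat smooth convex sets. Kline and Tamer (2016) and Giacomini and Kitagawa (2021) establish frequentist validity for intervals whose endpoints obey a Bernstein–von Mises theorem. Chen, Christensen and Tamer (2018) obtain asymptotically exact coverage for contour sets of a criterion function, and Tamer and Walker (2026) prove posterior consistency in nonparametric discrete response models. Kitagawa et al. (2020) show that credible sets can be invalid at points of nondifferentiability, as Fang and Santos (2019) do for the bootstrap.

On the frequentist side, Hausdorff confidence sets go back to Beresteanu and Molinari (2008). The work closest to ours on accuracy is Bugni (2010, 2016), who compares the coverage errors of the bootstrap, asymptotic approximation and subsampling under moment inequalities. The best order obtained there is $n^{-1/2}$, and the bootstrap gives no refinement.

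Several of our tools are borrowed. The parity argument for symmetric intervals is that of Hall (1988). Calibration and its iteration come from Loh (1987), Beran (1987) and Hall and Martin (1988); see arXiv:2612.33613 for a recent treatment of studentized maxima. Weng (1989) expanded the Bayesian bootstrap posterior of a scalar mean. The first-order limit of the Hausdorff distance is a metric differential in the sense of Kirchheim (1994), and generic Lipschitz continuity of semialgebraic set-valued maps is due to Daniilidis and Pang (2011). We also use the Yomdin–Gromov parametrization theorem and adapt an argument of Binyamini and Novikov (2021).

Section 2 summarizes the results and Section 3 sets out the framework. Section 4 treats smooth moment inequality models, and Section 5 treats models without constraint qualifications. Section 6 shows that the rates are sharp, and Section 7 concludes. Proofs are in the appendix.

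## 2 Highlights of the Contributions

#### Undercoverage is at most of order $1/n$

Under the linear independence condition that LS also impose, Theorem 4.1 gives
$$1-\tau-C/n\ \le\ \text{coverage}\ \le\ 1-\tau+C/\sqrt n .$$
The credible set is not modified and there is no exceptional set. The $n^{-1/2}$ term does not cancel in general, unlike for symmetric intervals in point identified models. We show that it is the gap in a Jensen inequality, which determines its sign.

#### Accuracy of any order without constraint qualifications

Theorem 5.1 only requires a tame description of $\Theta(\phi)$, for instance by polynomial inequalities and quantifiers. Off a lower-dimensional set that depends on the model alone, the $J$ times calibrated BCS has coverage error $O(n^{-J-1})$. Nonconvex sets, disconnected sets and projections are included.

#### Scope

We ask less of the geometry than LS, but more of the data, namely moments of all orders and Cramér's condition. Discrete data are therefore excluded. Where LS assume a Bernstein–von Mises theorem for $\phi$, we take their Dirichlet process prior and prove the expansion that we need.

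## 3 General Setup

### 3.1 The model

We observe i.i.d. vectors $Y_i=g(X_i)\in\mathbb R^p$, $i\le n$, with law $F$, and $\phi=\phi(F)$ is their mean. The identified set $\Theta(\phi)$ is a closed subset of a compact set $\Theta\subset\mathbb R^d$, and $\Phi=\{\phi:\Theta(\phi)\neq\emptyset\}$. Nonlinear functions of the moments are absorbed into the map $\Theta(\cdot)$.

**Example 3.1** (Interval regression). Let $\Theta(\phi)=\{\theta\in\Theta:\phi_1\le\phi_2\theta\le\phi_3\}$, where $\phi_1<\phi_3$ are vectors and $\phi_2$ is an unknown invertible matrix. When this set is interior to $\Theta$, its support function in direction $\nu$ contains the terms $|(\nu^T\phi_2^{-1})_j|$ (LS, Example 3.2). If $d\ge2$, then at every $\phi$ there are directions in which it is not differentiable in $\phi_2$. $\square$

**Example 3.2** (Subset inference). Let $\Theta(\phi)$ be the projection onto some coordinates of the solution set, within a box, of polynomial equalities and inequalities in the structural parameters and $\phi$. It may be nonconvex, disconnected or have cusps. $\square$

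### 3.2 Prior and sampling distribution

The prior on $F$ is a Dirichlet process whose finite base measure $\alpha$ has moments of all orders. With $\hat F$ the empirical law, the posterior $\Pi_n$ is Dirichlet with base measure $\alpha+n\hat F$. The Bayesian bootstrap, $\alpha=0$, is allowed. We let $\hat\phi$ be the sample mean.

Fix a law $F_0$ with mean $\phi_0$. List the nonconstant monomials in $Y$ by increasing degree, and delete each one that is $F_0$-almost surely an affine function of its predecessors. Call the remaining ones $W_1,W_2,\dots$, and put $W^l=(W_1,\dots,W_l)$.

**Assumption 3.1.**

(i) $F_0$ has moments of all orders and a nonsingular covariance matrix, so that $W^p=Y$.

(ii) For each $l$, $\limsup_{|t|\to\infty}|E_{F_0}e^{it\cdot W^l}|<1$.

(iii) The sample of size $n$ has law $F_n$. The $F_n$ are carried by the support of $F_0$, converge to $F_0$ in total variation, and have bounded moments of each order.

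Part (ii) holds if $X$ has a density and $g$ is polynomial; see Bhattacharya and Ghosh (1978). Part (iii) includes $F_n=F_0$ and makes the results locally uniform.

### 3.3 Bayesian credible sets

Let $e(A,B)=\sup_{\theta\in A}\operatorname{dist}(\theta,B)$ and $d_H(A,B)=\max\{e(A,B),e(B,A)\}$. Define
$$\rho(\phi,\phi')=d_H(\Theta(\phi),\Theta(\phi'))\quad\text{(two-sided)}\qquad\text{or}\qquad\rho(\phi,\phi')=e(\Theta(\phi),\Theta(\phi'))\quad\text{(one-sided)},$$
with $\rho=\infty$ if either set is empty. Both versions satisfy the triangle inequality. Let
$$q(t)=\inf\{r:\ \Pi_n(\sqrt n\,\rho(\phi,\hat\phi)\le r)\ge1-t\}.$$
When the data have law $G$, the coverage of the BCS is
$$c_0(G)=P_G\big(\sqrt n\,\rho(\phi(G),\hat\phi)\le q(\tau)\big).$$

Write $B^r=\{\theta:\operatorname{dist}(\theta,B)\le r\}$ and $B^{-r}=\{\theta\in B:\operatorname{dist}(\theta,\mathbb R^d\setminus B)\ge r\}$. The one-sided event is $\Theta(\phi(G))\subset\Theta(\hat\phi)^{q(\tau)/\sqrt n}$.

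For convex sets, $d_H$ is the uniform distance between support functions, so $q(\tau)$ is the critical value of LS. Comparing support functions also shows that $d_H(A,B)\le r$ implies $B^{-r}\subset A\subset B^r$. Hence, in convex models, the two-sided coverage satisfies
$$P_{F_0}\Big(\Theta(\hat\phi)^{-q(\tau)/\sqrt n}\subset\Theta(\phi_0)\subset\Theta(\hat\phi)^{q(\tau)/\sqrt n}\Big)\ge c_0(F_0)-P_{F_0}(\hat\phi\notin\Phi).\tag{3.1}$$
The last term is smaller than every power of $1/n$ when $\phi_0$ is interior to $\Phi$, as it is in both theorems below.

We will work with the midpoint form of the distance:
$$D(m,u)=\rho(m+u/2,\,m-u/2),\qquad D_n(m,v)=\sqrt n\,D(m,v/\sqrt n),\qquad N_m(v)=\lim_{s\downarrow0}\frac{D(m,sv)}{s}.$$
In the two-sided case $D$ is even in $u$.

## 4 Coverage in Smooth Moment Inequality Models

Suppose that, for finite index sets $\mathcal I$ and $\mathcal E$,
$$\Theta(\phi)=\{\theta\in\Theta:\ \Psi_i(\theta,\phi)\le0\ (i\in\mathcal I),\quad\Psi_i(\theta,\phi)=0\ (i\in\mathcal E)\}.$$

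**Assumption 4.1.**

(i) $\Psi$ is $C^4$ near $\Theta\times\{\phi_0\}$, and $\Theta(\phi_0)$ is nonempty and interior to $\Theta$.

(ii) At each $\theta\in\Theta(\phi_0)$, the gradients $\nabla_\theta\Psi_i(\theta,\phi_0)$ of the binding constraints are linearly independent.

(iii) At some $\theta\in\Theta(\phi_0)$, some binding constraint has $\nabla_\phi\Psi_i(\theta,\phi_0)\neq0$.

Part (ii) is Assumption 5.4 of LS, and part (iii) rules out a degenerate limit. We drop their convexity assumption and their Assumption 5.5, which asks for unique support points or separable linear constraints.

Let $x=\phi(F_n)$. Lemma B.1 shows that $N_x$ is a nonzero seminorm for large $n$. For $Z\sim\mathcal N(0,\operatorname{Var}_{F_n}Y)$, let $H$ be the distribution function of $N_x(Z)$, let $r_0=H^{-1}(1-\tau)$, and let $\sigma$ be the law of $Z$ given $N_x(Z)=r_0$. Define
$$A_n(y)=\int_{|h|\le\log n}\Big\{D_n\Big(x+\frac{y+h/2}{\sqrt n},\,h\Big)-r_0\Big\}\sigma(dh),$$
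$$\Delta_n=H'(r_0)\int_{|y|\le\log n}\{A_n(y)-A_n(0)\}\,\sigma(dy).$$

**Theorem 4.1.** *Under Assumptions 3.1 and 4.1, for every $\tau\in(0,1)$ the two-sided BCS satisfies*
$$c_0(F_n)=1-\tau+\Delta_n+O(1/n),\qquad-\frac Cn\le\Delta_n\le\frac C{\sqrt n},$$
*for some constant $C$ and all large $n$.*

By (3.1), the $o(1)$ term in Theorem 6.2 of LS can then be replaced by $-C'/n$.

**Remark 4.1.** The law $\sigma$ is symmetric, so $\Delta_n$ compares an average of $A_n$ with its value at the mean. The Hausdorff distance is a supremum of smooth functions of the midpoint $m$, so all its kinks in $m$ are convex. A kink can therefore only raise the coverage at order $n^{-1/2}$.

**Example 4.1** (Interval regression, continued). Binding gradients are, up to sign, distinct rows of $\phi_2$. Thus Assumption 4.1 holds whenever $\Theta(\phi_0)$ is nonempty and interior to $\Theta$. Theorem 4.1 applies at all such $\phi_0$, although for $d\ge2$ the linearization of LS holds at none of them. $\square$

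## 5 Coverage without Constraint Qualifications

### 5.1 Definable models

**Assumption 5.1.** The set $\{(\phi,\theta):\theta\in\Theta(\phi)\}$ is definable in an o-minimal expansion of the real field.

This holds for any set described by finitely many polynomial equations and inequalities, logical connectives and quantifiers. The exponential, the logarithm and the normal distribution function may also be used (van den Dries and Miller 1996; Speissegger 1999). Examples 3.1 and 3.2 qualify, as does the Hansen–Jagannathan set studied by LS. The moment functions need not be continuous.

### 5.2 Calibrated credible sets

Put $\tau_0\equiv\tau$, and define recursively
$$c_j(G)=P_G\Big(\sqrt n\,\rho(\phi(G),\hat\phi)\le q\big(\tau_j(\hat G)\big)\Big),\qquad\tau_{j+1}(G)=\tau_j(G)+c_j(G)-(1-\tau).$$
Here $\hat G$ is the empirical law of $n$ draws from $G$, and $\tau_{j+1}$ is truncated to $[\tau/2,(1+\tau)/2]$.

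The $J$ times calibrated BCS has radius $q(\tau_J(\hat F))/\sqrt n$ and coverage $c_J$. The case $J=0$ is the original BCS. Computing $\tau_J(\hat F)$ takes $J$ nested layers of resampling and uses no derivatives or tuning parameters. We ignore simulation error.

**Theorem 5.1.** *Let Assumption 5.1 hold and let $J\ge0$. There is a closed definable set $E_J\subset\mathbb R^p$ of dimension less than $p$, depending only on $J$ and the map $\Theta(\cdot)$, with the following property. Suppose that Assumption 3.1 holds, that $\phi_0\in\Phi\setminus E_J$, and that $\Theta(\cdot)$ is not constant near $\phi_0$. Then:*

*(i) in the two-sided case, for $\tau\in(0,1)$,*
$$c_J(F_n)=1-\tau+O\big(n^{-(J+1)}\big);$$

*(ii) in the one-sided case, for $\tau\in(0,1/2)$,*
$$c_J(F_n)=1-\tau+O\big(n^{-(J+1)/2}\big).$$

*Moreover, $\tau_J(\hat F)-\tau$ and $q(\tau_J(\hat F))-q(\tau)$ are $O_p(1/n)$ in case (i) and $O_p(n^{-1/2})$ in case (ii).*

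**Remark 5.1.** The set $E_J$ is nowhere dense and has measure zero. It does not depend on $\tau$, the prior, or the higher moments of the data. It typically contains the points where competing inequalities tie. No claim is made there, and the constants may grow as $\phi_0$ approaches $E_J$. If $\Theta(\cdot)$ is constant near $\phi_0$, coverage trivially tends to one.

**Remark 5.2.** The proof separates two roles of $n^{-1/2}$. As the size of the Hausdorff ball it is held fixed, and the shape of the ball is never expanded. As the size of the statistical perturbation it is replaced by a signed variable $\varepsilon$. We show that coverage is, up to a small remainder, a function of $\varepsilon$ that is smooth uniformly in $n$ and equals $1-\tau$ at $\varepsilon=0$. In the two-sided case this function is even.

## 6 Further Illustrations and Sharpness

In both examples $Y\sim\mathcal N(0,1)$, $\alpha=0$ and $\Theta=[-2,2]$. We write $\gamma$ for the standard normal density and $z$ for its $1-\tau/2$ quantile. Both models are convex, have a smooth support function, and satisfy Assumptions 4.1 and 5.1.

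**Example 6.1** (Overcoverage of order $n^{-1/2}$). Let $\Theta(\phi)=[\phi-1-\phi^2,\ \phi+1+\phi^2]$ near $\phi_0=0$. Then $D(m,u)=|u|(1+2|m|)$ and $\sigma$ is uniform on $\{\pm z\}$. Hence $A_n(y)=z(|y+z/2|+|y-z/2|)/\sqrt n$, and Theorem 4.1 gives
$$c_0(F_0)=1-\tau+\frac{2z^2\gamma(z)}{\sqrt n}+O(1/n).$$
So the upper bound in Theorem 4.1 is attained, and the exceptional set in Theorem 5.1 cannot be removed. $\square$

**Example 6.2** (Undercoverage of order $1/n$). Let $\Theta(\phi)=[\phi,\phi+1]$ near $0$, and $\hat s^2=n^{-1}\sum_i(Y_i-\hat\phi)^2$. Apply the proof of Lemma A.2(ii) to the standardized data. At the normal moments, the polynomials there are
$$p_1=-i(t_1^2t_0+t_0^3/3),\qquad p_2=(3t_1^4+6t_1^2t_0^2+t_0^4)/4.$$
Integrating out $t_0$ and normalizing gives the Fourier transform $e^{-t^2/2}\{1+(t^2/2+t^4/4)/n+\cdots\}$. Terms of odd order vanish on symmetric intervals. Thus, outside an event of probability $o(1/n)$,
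$$\Pi_n\big(\sqrt n\,|\phi-\hat\phi|\le r\hat s\big)=\int_{-r}^r\gamma+\frac{(5r-r^3)\gamma(r)}{2n}+o(1/n),$$
and so $q(\tau)/\hat s=z+(z^3-5z)/(4n)+o(1/n)$.

On the other hand, $\sqrt{n-1}\,\hat\phi/\hat s$ has Student's distribution with $n-1$ degrees of freedom. The $1-\tau$ quantile of $\sqrt n\,|\hat\phi|/\hat s$ is therefore $z+(z^3+3z)/(4n)+o(1/n)$. It follows that
$$c_0(F_0)=1-\tau-\frac{4z\gamma(z)}n+o(1/n).$$
The same holds for all nearby normal means. So the order $1/n$ is sharp in Theorem 4.1, and in Theorem 5.1(i) with $J=0$. $\square$

## 7 Conclusion

The credible set of LS is more accurate, and applies more widely, than its derivation through the support function suggests. Under linear independence it undercovers by at most $O(1/n)$. In a general definable model it has error $O(1/n)$ at generic parameters and can be calibrated to any polynomial order. Discrete data and infinite-dimensional reduced forms are not covered here.

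# Appendix

Throughout, $\delta=n^{-1/2}$, $L=\log n$, and $n$ is large. Constants $c,C>0$ do not depend on $n$, and $\pi(z)$ stands for a bound of the form $C(1+|z|)^C$. A sequence is *negligible* if it is smaller than every power of $1/n$. We write $Gf=\int f\,dG$, and $\gamma_\Omega$ for the $\mathcal N(0,\Omega)$ density. Fix $M=J+2$ and $K=2M$, with $J=0$ for Theorem 4.1.

## A Sampling and Posterior Expansions

Let $\mu(G)=(GW_1,GW_2,\dots)$, and denote its first $p$ entries by $x=\phi(G)$. A function of $\mu$ will always depend on finitely many coordinates and be defined near $\mu_0=\mu(F_0)$.

On the support of $F_0$, each polynomial equals a unique affine combination of the $W_i$. Hence the moments of any $G$ carried by that support are fixed affine functions of $\mu(G)$. In particular the covariance matrix of $Y$ is a smooth function $\Sigma(\mu)$.

A sequence $(\mathcal G_n)$ of families of laws carried by the support of $F_0$ is *admissible* if, for every polynomial $P$ and all $l$ and $a$,
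$$\sup_{G\in\mathcal G_n}|GP-F_0P|\to0,\qquad\sup_{G\in\mathcal G_n}\ \sup_{|t|\le n^a}\big|(G-F_0)e^{it\cdot W^l}\big|\to0.$$
By uniform integrability, $\mathcal G_n=\{F_n\}$ is admissible.

**Lemma A.1.** *If $(\mathcal G_n)$ is admissible, there is an admissible $(\mathcal G_n')$ such that $\sup_{G\in\mathcal G_n}P_G(\hat G\notin\mathcal G_n')$ is negligible.*

*Proof.* Fix $j$. By the Rosenthal and Markov inequalities, outside an event of negligible probability, the moments of $\hat G$ of degree at most $j$ are within $1/j$ of those of $G$, and $\hat G|W^j|^2\le C$. The characteristic functions of $W^j$ under $G$ and $\hat G$ then have bounded Lipschitz constants.

Apply Hoeffding's inequality on a grid of mesh $1/n$ in $\{|t|\le n^j\}$, which has polynomially many points. Outside another event of negligible probability, the two characteristic functions are within $1/j$ on that ball.

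The total failure probability is thus at most $n^{-j}$ for $n\ge n_j$, uniformly in $G$. Let $j=j(n)\to\infty$ so slowly that $n\ge n_{j(n)}$. Take for $\mathcal G_n'$ all empirical laws on the support of $F_0$ that satisfy these $1/j$ bounds for some $G\in\mathcal G_n$. $\square$

A *kernel* is a function
$$f(z,\mu,\varepsilon)=\gamma_{\Omega(\mu)}(z)\Big\{1+\sum_{j=1}^K\varepsilon^jP_j(z,\mu)\Big\},$$
where $\Omega$ is smooth and positive definite, and $P_j$ is a polynomial in $z$ of parity $(-1)^j$ with coefficients smooth in $\mu$. Every kernel satisfies
$$f(-z,\mu,-\varepsilon)=f(z,\mu,\varepsilon).\tag{A.1}$$

**Lemma A.2.** *There are kernels $f_l$ on $\mathbb R^l$, $l\ge p$, and $\tilde f$ on $\mathbb R^p$ such that the following hold uniformly over any admissible sequence.*

*(i) Let $G\in\mathcal G_n$, $Z=\sqrt n(\hat G-G)W^l$ and $Z'=Z+n^{-M-1}Z''$, with $Z''$ an independent standard normal vector. The density of $Z'$ is within $O(n^{-M})$ of $f_l(\cdot,\mu(G),\delta)$ in $L^1$.*

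*(ii) If the empirical law $\hat G$ of the data lies in $\mathcal G_n$, the posterior density of $h=\sqrt n(\phi-\hat\phi)$ is within $O(n^{-M})$ of $\tilde f(\cdot,\mu(\hat G),\delta)$ in $L^1$.*

*Each $f_l$ is a marginal of $f_{l+1}$, and $f_p(\cdot,\mu,0)=\tilde f(\cdot,\mu,0)=\gamma_{\Sigma(\mu)}$.*

*Proof.* Suppose that the characteristic function of a random vector equals
$$\exp\Big\{-\tfrac12t^T\Omega t+\sum_{j=1}^K\delta^jp_j(it)+O(\delta^{K+1}L^C)\Big\}\qquad(|t|\le L),\tag{A.2}$$
where $p_j$ is a real polynomial of parity $(-1)^j$ that vanishes at zero and depends smoothly on $\mu$. Suppose also that its modulus has negligible integral over $|t|>L$.

Expanding the exponential and inverting shows that the vector has a continuous density, uniformly within $O(\delta^{K+1}L^C)$ of a kernel. This kernel has integral one and negligible absolute mass on $|z|>L/2$. Hence a bound of the same form holds in $L^1$, and it is $O(n^{-M})$.

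(i) Here (A.2) is the cumulant expansion. The modulus is at most $e^{-c|t|^2}$ for $|t|\le c\sqrt n$. It is at most $(1-c)^n$ for $c\sqrt n\le|t|\le n^{M+2}$, by Cramér's condition and admissibility. Beyond that range it is at most $\exp(-|t|^2n^{-2M-2}/2)$. The marginal property follows by setting the last coordinate of $t$ to zero.

(ii) This part uses only the convergence of moments. Let $\Gamma$ be a gamma process with shape measure $\alpha+n\hat G$. Then $\Gamma/\Gamma(1)$ has the posterior law and is independent of $\Gamma(1)$. Put
$$V=(V_1,V_0)=\delta\big(\Gamma(y-\hat\phi),\ \Gamma(1)-n\big),\qquad\ell_t(y)=t_1\cdot(y-\hat\phi)+t_0 .$$
Then
$$\log Ee^{it\cdot V}=-i\sqrt n\,t_0-\int\log(1-i\delta\ell_t)\,d(\alpha+n\hat G).$$
Taylor's formula gives (A.2) with $\Omega=\operatorname{diag}(\Sigma(\mu(\hat G)),1)$ and
$$p_j(it)=\frac{\hat G(i\ell_t)^{j+2}}{j+2}+\frac{\alpha(i\ell_t)^j}{j}.$$

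We have $\hat G\ell_t^2\ge c|t|^2$ and $\hat G\ell_t^4\le C|t|^4$. By the Paley–Zygmund inequality, $\ell_t(Y_i)^2\ge c|t|^2$ for at least $cn$ observations. The modulus is therefore at most $(1+c|t|^2/n)^{-cn}$, whose integral over $|t|>L$ is negligible. So the densities $p_V$ and $p_{V_0}$ have kernel expansions.

Since $V_1=h(1+\delta V_0)$ and $h$ is independent of $V_0$, the density of $h$ is $p_V(h,0)/p_{V_0}(0)$. The expansion of the denominator contains only even powers of $\delta$. The quotient is therefore a kernel, up to a uniform error $O(\delta^{K+1}L^C)$. Finally, $\Pi_n(|h|>L)\le P(|V|>L/2)=O(n^{-M})$, which gives the $L^1$ bound. $\square$

## B Proof of Theorem 4.1

**Lemma B.1.** *Under Assumption 4.1, $\Theta(\cdot)$ is Lipschitz for $d_H$ near $\phi_0$. In the two-sided case, for $m$ near $\phi_0$, small $u$ and $y$, and $s\in[1/2,2]$,*
$$|D(m+y,u)-D(m,u)|\le C|u||y|,\tag{B.1}$$
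$$D(m+y,u)+D(m-y,u)-2D(m,u)\ge-C|u||y|^2,\tag{B.2}$$
$$|D(m,su)-sD(m,u)|\le C|s-1||u|^2.\tag{B.3}$$
*Moreover, $N_m$ is a nonzero seminorm, continuous in $m$, and $|D(m,u)-N_m(u)|\le C|u|^2$.*

*Proof. Step 1: charts.* Near a point of $\Theta(\phi_0)$, use the constraints binding there as the first coordinates. The inverse function theorem gives a $C^4$ chart $\theta(\phi,\xi)$, with $\xi$ in a cube around zero, such that $\Psi_i(\theta(\phi,\xi),\phi)=\xi_i$ for those constraints and all others are slack. Thus $\theta(\phi,\xi)\in\Theta(\phi)$ if and only if $\xi$ lies in the fixed set $O$ defined by $\xi_i\le0$ for the inequalities and $\xi_i=0$ for the equalities.

By compactness, finitely many such charts, restricted to smaller cubes, cover $\Theta(\phi)$ for all $\phi$ near $\phi_0$. Holding $\xi$ fixed proves the Lipschitz property.

*Step 2: exterior balls.* For a unit vector $\lambda$ indexed by the constraints of a chart, let $\nu(\phi,\xi)$ be the normalization of $\sum_i\lambda_i\nabla_\theta\Psi_i$ at $\theta'=\theta(\phi,\xi)$. It is $C^3$, uniformly in $\lambda$. Call $\lambda$ a multiplier at $\xi\in O$ if $\lambda_i\ge0$ and $\lambda_i\xi_i=0$ for the inequalities.

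For a multiplier, $\sum_i\lambda_i\Psi_i$ vanishes at $\theta'$ and is nonpositive on $\Theta(\phi)$. By Taylor's formula there is a fixed $R_0>0$ such that $\nu\cdot(\theta''-\theta')\le|\theta''-\theta'|^2/(2R_0)$ for all $\theta''\in\Theta(\phi)$. Equivalently, $|\theta''-\theta'-R_0\nu|\ge R_0$. Hence, for every $\theta$,
$$\operatorname{dist}(\theta,\Theta(\phi))\ge R_0-|\theta-\theta'-R_0\nu|.\tag{B.4}$$
If $\theta'$ is a nearest point to $\theta$ and $0<|\theta-\theta'|\le R_0$, the Kuhn–Tucker conditions supply a multiplier for which equality holds.

*Step 3: a touching minorant.* Fix $(m,u)$ with $D(m,u)>0$. Since $D$ is even, we may assume that $D(m,u)$ is the distance from a point $\theta(m+u/2,\xi)$ of $\Theta(m+u/2)$ to a nearest point $\theta(m-u/2,\xi')$ of $\Theta(m-u/2)$. Both lie in one chart, and $|\xi-\xi'|\le C|u|$. Fix the multiplier that gives equality in (B.4).

Let $\xi^0$ be the coordinatewise maximum of $\xi$ and $\xi'$. Put $w_1=\xi-\xi^0$, $w_2=\xi'-\xi^0$ and $w=(u,w_1,w_2)$, so that $|w|\le C|u|$. With $\xi^0$ and $\lambda$ fixed, define
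$$a(m,w)=R_0-\big|\theta(m+\tfrac u2,\xi^0+w_1)-\theta(m-\tfrac u2,\xi^0+w_2)-R_0\,\nu(m-\tfrac u2,\xi^0+w_2)\big|.$$

For $s\in[1/2,2]$, both $\xi^0+sw_1$ and $\xi^0+sw_2$ lie in $O$. If $\xi'_i=0$ for a constraint, then $\xi^0_i=w_{2,i}=0$, so $\lambda$ remains a multiplier at $\xi^0+sw_2$. By (B.4),
$$D(m+y,su)\ge a(m+y,sw),\qquad\text{with equality at }y=0,\ s=1.$$
When $D(m,u)=0$, the same holds with $a\equiv0$.

The function $a$ is uniformly $C^3$ and $a(\cdot,0)=0$. So its first two $m$-derivatives are $O(|u|)$, and $|a(m,sw)-sa(m,w)|\le C|s-1||u|^2$. This gives (B.2) and the lower bounds in (B.1) and (B.3). The upper bounds follow by exchanging the roles of the two points.

*Step 4: the seminorm.* Summing (B.3) over dyadic scales shows that $N_m$ exists and that $|D(m,u)-N_m(u)|\le C|u|^2$. It is even, positively homogeneous, and continuous in $m$ by (B.1). Next,
$$\rho(m+s(v+v'),m)\le\rho(m+s(v+v'),m+sv')+\rho(m+sv',m).$$
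By (B.1), moving each of the three midpoints to $m$ costs $O(s^2)$. Hence $N_m$ is subadditive.

Finally, Assumption 4.1(iii) provides $\theta\in\Theta(\phi_0)$, $i$ and $v$ with $\Psi_i(\theta,\phi_0+sv)\ge cs$ for small $s>0$. Then $\operatorname{dist}(\theta,\Theta(\phi_0+sv))\ge c's$, so $N_{\phi_0}(v)>0$. $\square$

Let $N\ge0$ be a nonzero sublinear function on $\mathbb R^l$, and let $H(r)=\int_{N\le r}\gamma_\Omega$. For $r>0$, write the points of $\{N>0\}$ as $z=s\omega$ with $N(\omega)=r$. Then $dz=s^{l-1}ds\,\mathfrak m(d\omega)$, where $\mathfrak m\{|\omega|\le a\}\le Ca^l$ because the cone over this set lies in a ball of radius $a$. If $\sigma$ denotes the conditional Gaussian law on $\{N=r\}$, then
$$H'(r)\,\sigma(d\omega)=r^{-1}\gamma_\Omega(\omega)\,\mathfrak m(d\omega),\qquad H'(r)>0.\tag{B.5}$$

**Lemma B.2.** *Let $1\le\Lambda\le CL$, and let $P$ be a polynomial of bounded degree with coefficients $O(\Lambda)$. Suppose that, for $|z|\le2L$ and $s\in[1/2,2]$,*
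$$|R(z)-N(z)|\le\delta\Lambda\pi(z),\qquad|R(sz)-sR(z)|\le\delta\Lambda|s-1|\pi(z).$$
*Then, uniformly in $N$ and locally uniformly in $r>0$ and $\Omega>0$,*
$$\int_{|z|\le L,\,R\le r}\gamma_\Omega(1+\delta P)=H(r)+\delta\int_{N\le r}\gamma_\Omega P-H'(r)\int_{|z|\le L}(R-r)\,d\sigma+O(\delta^2\Lambda^2).$$

*Proof.* On $|z|\le2L$ we have $R-N=o(1)$. So the indicators of $\{R\le r\}$ and $\{N\le r\}$ differ only at points $s\omega$ with $s\in[1/2,2]$. At negligible cost we may integrate their difference over $|\omega|\le L$. There,
$$R(s\omega)-r=R(\omega)-r+(s-1)\{r+O(\delta\Lambda\pi(\omega))\}.$$
Hence the set of $s\in[1/2,2]$ with $R(s\omega)\le r$ lies between two intervals $[1/2,s_\pm]$, where
$$s_\pm=1-\{R(\omega)-r\}/r\pm\delta^2\Lambda^2\pi(\omega).$$
The contribution of the ray is therefore $-r^{-1}\gamma_\Omega(\omega)\{R(\omega)-r\}$, with an error of at most $\delta^2\Lambda^2\pi(\omega)e^{-c|\omega|^2}$. Integrate against $\mathfrak m$ and use (B.5). $\square$

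**Proof of Theorem 4.1.** As $N_x$ and $\Sigma=\operatorname{Var}_{F_n}Y$ converge, $r_0$ and $H'(r_0)$ converge to positive limits. By Lemma B.1, on $|y|\le4L$ the function $A_n$ is $C\delta$-Lipschitz, $|A_n(0)|\le C\delta$, and
$$A_n(y)+A_n(-y)-2A_n(0)\ge-C\delta^2|y|^2.$$
Since $\sigma$ is symmetric with Gaussian tails, $-C\delta^2\le\Delta_n\le C\delta$.

*Step 1: the posterior quantile.* Take $l$ so large that $\tilde f$ depends only on the first $l$ coordinates of $\mu$. Let $Z=(Z_1,Z_2)$, with $Z_1\in\mathbb R^p$, be as in Lemma A.2(i) for $G=F_n$. By Lemmas A.1 and A.2, outside an event of probability $O(n^{-2})$ we have $|Z|\le L/2$, $|Z'-Z|\le n^{-2}$, and the posterior expansion holds.

Put $\Lambda=1+|Z|$. Expanding $\tilde f$ around $\mu(F_n)$ shows that the posterior density is within $O(\delta^2\Lambda^2)$, in $L^1$, of
$$\gamma_\Sigma(h)\{1+\delta P_1(h)+\delta Z\cdot P_*(h)\},$$
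where $P_1$ is odd and $P_*$ is a vector of polynomials.

For $|a|\le C_1\delta\Lambda$, apply Lemma B.2 with $N=N_x$ and $R(h)=D_n(x+\delta(Z_1+h/2),h)-a$. Its hypotheses follow from Lemma B.1. The odd term integrates to zero over $\{N_x\le r_0\}$. Hence, for a bounded nonrandom vector $b$,
$$\Pi_n\big(\sqrt n\,\rho(\phi,\hat\phi)\le r_0+a\big)=1-\tau+H'(r_0)\{a-A_n(Z_1)-\delta b\cdot Z\}+O(\delta^2\Lambda^2).$$
Taking $C_1$ large enough gives
$$q(\tau)=r_0+A_n(Z_1)+\delta b\cdot Z+O(\delta^2\Lambda^2).$$

*Step 2: the coverage event.* We have $\sqrt n\,\rho(x,\hat\phi)=D_n(x+\delta Z_1/2,Z_1)$. Define
$$R_\pm(z)=D_n(x+\delta z_1/2,z_1)-A_n(z_1)-\delta b\cdot z\pm C_2\delta^2(1+|z|)^2 .$$
These functions are uniformly Lipschitz on $|z|\le L$. For large $C_2$, the coverage event therefore lies between $\{R_+(Z')\le r_0\}$ and $\{R_-(Z')\le r_0\}$, up to probability $O(n^{-2})$.

The density of $Z'$ is $\gamma_\Omega(1+\delta P)$ with $P$ odd, up to $O(\delta^2)$ in $L^1$. By Lemma B.1 and the bounds on $A_n$, Lemma B.2 applies to $R_\pm$ on $\mathbb R^l$, with $N(z)=N_x(z_1)$ and $\Lambda=1$. The conditional law on $\{N=r_0\}$ is symmetric, and its $z_1$-marginal is $\sigma$. Under it, up to negligible terms, $b\cdot z$ has mean zero and $D_n(x+\delta z_1/2,z_1)-r_0$ has mean $A_n(0)$. Both bounding probabilities thus equal
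$$1-\tau-H'(r_0)\Big\{A_n(0)-\int_{|y|\le L}A_n\,d\sigma\Big\}+O(\delta^2)=1-\tau+\Delta_n+O(1/n).\qquad\square$$

## C Proof of Theorem 5.1

### C.1 Generic regularity

We use the following standard facts about definable sets (van den Dries 1998):

- Definability is preserved by first-order constructions, and definable selections exist.
- Definable functions of one variable have one-sided limits in $[-\infty,\infty]$. In a definable family they have a bounded number of intervals of monotonicity.
- Definable sets and maps admit $C^1$ cell decompositions.
- A definable subset of $\mathbb R^p$ with empty interior has a closure of dimension less than $p$, and is null.

We say that a property holds at *generic* points if it holds outside a definable set with empty interior.

We also use the Yomdin–Gromov theorem, in the form given by the Uniform $\mathcal C^p$-Parametrization Theorem of Kocel-Cynk, Pawłucki and Valette (2019).

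**Parametrization theorem.** *Let $(X_t)_{t\in T}$ be a definable family of nonempty closed subsets of $[-1,1]^p$ of pure dimension $p$, and let $k\ge1$. There is a finite definable partition of $T$ and, over each piece, finitely many definable maps $\psi_\beta(t,w)$, $w\in[0,1]^p$, such that:*

*(a) the sets $\psi_\beta(t,[0,1]^p)$ have union $X_t$;*

*(b) on $(0,1)^p$, the maps $\psi_\beta(t,\cdot)$ are diffeomorphisms onto pairwise disjoint open sets;*

*(c) they are $C^k$ in $w$, with derivatives up to order $k$ bounded uniformly in $t$.*

This theorem gives no bounds on derivatives in $t$, and the next lemma supplies them. Its Step 2 adapts Lemma 12 of Binyamini and Novikov (2021).

**Lemma C.1.** *Let $U\subset\mathbb R^p$ be open, let $A$ be a bounded open box, and let $f(m,s,a)$ be definable on $U\times(0,s_1)\times A$. Suppose that its $a$-derivatives of orders $0,\dots,k$ are bounded and Lipschitz in $a$, uniformly in $(m,s)$. Then generic points of $U$ have a box neighborhood $V$ and an $s_0>0$ such that, on $V\times(0,s_0)\times A$, all derivatives of $f$ of orders $0,\dots,k$ in $(m,\log s,a)$ exist, are bounded and are Lipschitz.*

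*Proof.* The points with this property form a definable set, so it is enough to find one in every box. We may thus shrink $V$ and $s_0$ finitely many times. By cell decomposition, shrinking places $V\times(0,s_0)$ inside one piece of any given finite definable partition.

*Step 1: no variable $a$.* Let $g(m,s)$ be bounded and definable. After shrinking it is $C^1$. It has a bounded number of intervals of monotonicity on coordinate lines, so $\int_V|\nabla_mg(m,s)|\,dm\le C$ for all $s$. By Fatou's lemma, $\lim_{s\downarrow0}|\nabla_mg|$ is finite almost everywhere. It is then bounded on a definable set of positive measure, and hence on a box.

Also $s\,\partial_sg\to0$ as $s\downarrow0$, since any other limit would make $g$ unbounded. After shrinking again, $\nabla_mg$ and $s\,\partial_sg$ are bounded, so $g$ is Lipschitz in $(m,\log s)$.

*Step 2: $k=0$.* Write $y=(m,s)$, and let $v$ be one of the vector fields $\pm\partial_{m_i}$, $\pm s\partial_s$. Put
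$$f_v(y,a)=\lim_{t\downarrow0}|f(y+tv,a)-f(y,a)|/t,\qquad b(y)=\sup_af_v(y,a).$$
Choose a definable $a(y)$ with $f_v(y,a(y))\ge\min\{b(y),1/s\}-1$. By Step 1, we may assume that $a(y)$ and $g(y)=f(y,a(y))$ are Lipschitz in $(m,\log s)$. Since
$$|f(y',a(y))-f(y,a(y))|\le|g(y')-g(y)|+C|a(y')-a(y)|,$$
we get $f_v(y,a(y))\le C$. Hence $b\le C+1$ for small $s$. All one-sided coordinate derivatives of $f(\cdot,a)$ are thus bounded at every point, and $f$ is Lipschitz.

*Step 3: induction.* Let $k\ge1$. By Step 2, every $a$-derivative of $f$ of order at most $k$ is Lipschitz in $(m,\log s)$. So the difference quotients of $f$ along $v$ are bounded in $C^k(A)$. Their one-sided limit exists and is definable. By the Arzelà–Ascoli theorem, it satisfies the hypothesis of the lemma with $k-1$, and so does each $\partial_{a_i}f$.

Apply the induction hypothesis to all these functions. A Lipschitz function with continuous one-sided partial derivatives is $C^1$, and the claim follows. $\square$

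**Construction of $E_J$.** Let $k=4J+4$. We treat each version of $\rho$ in turn and take the union of the two exceptional sets.

First apply Lemma C.1, with order zero, to $\operatorname{dist}(a,\Theta(m))$, where $a$ ranges over a box containing $\Theta$. It shows that $\Theta(\cdot)$ is locally Lipschitz for $d_H$ on an open definable set $U\subset\Phi$ with $\dim(\Phi\setminus U)<p$. From now on, set $D(m,u)=\infty$ unless $m\pm u/2\in U$. This changes nothing near $(\phi_0,0)$ when $\phi_0\in U$.

Next apply the lemma to $D(m,sa)/s$. It shows that (B.1) holds near generic points. The limit $N_m$ exists by definability, and the argument in Step 4 of Lemma B.1 shows that it is sublinear there.

Remove also the boundary of $\{m:N_m\equiv0\}$. Near a remaining point interior to that set, (B.1) gives $\rho(m+sv,m)+\rho(m,m+sv)=o(s)$. By the triangle inequality, the Lipschitz functions $\rho(\cdot,m')$ then have zero directional derivatives, so $\Theta(\cdot)$ is locally constant. Under the hypothesis of the theorem, therefore, $N_{\phi_0}\not\equiv0$.

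Finally, let $\kappa:\mathbb R^p\to(-1,1)^p$ act by $v_i\mapsto v_i/\sqrt{1+v_i^2}$. For $(m,s)\in U\times(0,1)$, let $X_{m,s}$ be the closure of the nonempty open set $\kappa\{v:D(m,sv)<s\}$. Parametrize this family to order $k+1$, and apply Lemma C.1 to the charts. Generic points have a box neighborhood $V$ and an $s_0$ such that $V\times(0,s_0)$ lies in one piece of the partition, and the charts have bounded derivatives up to order $k$ in $(m,\log s,w)$.

Let $E_J$ be the closure of the set of all points of $\Phi$ excluded above. Fix $\phi_0$ as in the theorem, and take its box $V$ with closure inside $U$.

### C.2 Integration over moving Hausdorff balls

For $m\in V$, let $B_n(m,r)$ be the closure of $\{v:D_n(m,v)<r\}$. It is symmetric in the two-sided case. For $|v|\le L$,
$$D_n(m,v)<r\ \Longrightarrow\ v\in B_n(m,r)\ \Longrightarrow\ D_n(m,v)\le r.\tag{C.1}$$

Let $\chi$ be smooth and even, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Define $\zeta(z)_i=z_i\,\chi(z_i/L)$. A sequence of functions is *bounded in $C^i$* if its derivatives of orders $0,\dots,i$ are continuous and bounded uniformly in large $n$. The bound is required for $|\varepsilon|<2\delta$ and on a fixed neighborhood in the other variables.

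**Lemma C.2.** *Let $1\le i\le k$, let $f$ be a kernel on $\mathbb R^l$, and let $a$ be an additional real parameter. Let $u_n(\mu,a,y,\varepsilon)$, defined for $y$ near $0\in\mathbb R^l$, be bounded in $C^i$ with values in $V\times[r_-,r_+]$, where $r_->0$. Then, for either sign,*
$$I_n(\mu,a,\varepsilon)=\int f(z,\mu,\varepsilon)\,1\big\{\pm z_1\in B_n\big(u_n(\mu,a,\varepsilon\zeta(z),\varepsilon)\big)\big\}\,dz$$
*is bounded in $C^{i-1}$.*

*Proof.* The substitution $z\to-z$ reduces the claim to the plus sign. The map $\xi\mapsto\kappa(r\kappa^{-1}\xi)$ has coordinates $r\xi_j/\sqrt{1+(r^2-1)\xi_j^2}$, so it is a smooth diffeomorphism of the closed cube. Compose it with $\psi_\beta(m,\delta r,\cdot)$. This gives charts $\psi_{n,\beta}(u,w)$ for the closure of $\kappa B_n(u)$, where $u=(m,r)$. They have properties (a) and (b), and are bounded in $C^k$ in $(u,w)$. By connectedness, $\det\partial_w\psi_{n,\beta}$ has a constant sign $o_\beta$.

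Fix $(\mu,a,\varepsilon,z_2)$, and put
$$u(\xi)=u_n\big(\mu,a,\varepsilon\zeta(\kappa^{-1}\xi,z_2),\varepsilon\big).$$
Because of the cutoff, $u$ extends to a $C^i$ function on the closed cube with Lipschitz constant $O(\delta L^3)=o(1)$. By the contraction principle, the equation
$$\xi=\psi_{n,\beta}(u(\xi),w)$$
has a unique solution $\xi_\beta(w)$, which is Lipschitz on $[0,1]^p$. For interior $w$, the implicit function theorem shows that $\xi_\beta$ is $C^i$ in $(w,\mu,a,\varepsilon)$. Its derivatives are bounded by $\pi(z)$, where $z=(\kappa^{-1}\xi_\beta,z_2)$, because the derivatives of $\zeta\circ\kappa^{-1}$ obey such a bound uniformly in $n$.

A point $\xi$ of the open cube belongs to $\kappa B_n(u(\xi))$ if and only if $\xi=\xi_\beta(w)$ for some $\beta$ and $w$. Boundary values of $w$ contribute a null set. Among pairs $(\beta,w)$ with $w$ interior the representation is unique, because $\xi$ determines $u(\xi)$ and (b) applies. Moreover,
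$$\partial_w\xi_\beta=(I-\partial_u\psi_{n,\beta}\,\partial_\xi u)^{-1}\,\partial_w\psi_{n,\beta}$$
has a determinant of sign $o_\beta$. Changing variables,
$$I_n=\sum_\beta o_\beta\int\!\!\int_{(0,1)^p}f\big((\kappa^{-1}\xi_\beta,z_2),\mu,\varepsilon\big)\,\det\big(\partial\kappa^{-1}(\xi_\beta)\big)\,\det(\partial_w\xi_\beta)\,dw\,dz_2 .$$
The domain no longer depends on the parameters. Each parameter derivative of the integrand of order at most $i-1$ is bounded by $\pi(z)e^{-c|z|^2}\le Ce^{-c|z_2|^2/2}$. We may therefore differentiate under the integral sign. $\square$

### C.3 Completion of the proof

Let $\eta=\delta^2$ in the two-sided case and $\eta=\delta$ in the one-sided case.

*Step 1: the posterior quantile.* Let $H(r)=\int_{N_{\phi_0}\le r}\gamma_{\Sigma(\mu_0)}$. The set $\{N_{\phi_0}=0\}$ is a proper subspace in the two-sided case, and it lies in a half-space in the one-sided case. So $H(0)<1-\tau$. By (B.5), there is $r_0>0$ with $H(r_0)=1-\tau$ and $H'(r_0)>0$. Define
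$$H_n(\mu,r,\varepsilon)=\int\tilde f(h,\mu,\varepsilon)\,1\{h\in B_n(x+\varepsilon\zeta(h)/2,\ r)\}\,dh .$$
By Lemma C.2, $H_n$ is bounded in $C^{k-1}$ near $(\mu_0,r_0)$. By (C.1) and dominated convergence, $H_n(\mu_0,r,0)\to H(r)$. As the second derivatives are bounded, it follows that $\partial_rH_n\ge c$ on a fixed neighborhood.

The equation $H_n(\mu,Q_n,\varepsilon)=1-t$ thus defines a function $Q_n(\mu,t,\varepsilon)$ that is bounded in $C^{k-1}$ near $(\mu_0,\tau)$. In the two-sided case, (A.1) and the substitution $h\to-h$ show that $H_n$ and $Q_n$ are even in $\varepsilon$.

For $|h|\le L$ we have $\sqrt n\,\rho(\hat\phi+\delta h,\hat\phi)=D_n(\hat\phi+\delta h/2,h)$. By Lemma A.2(ii), (C.1) and the Lipschitz property of $H_n$ in $r$, the posterior distribution function of this quantity is $H_n(\mu(\hat G),r,\delta)+O(n^{-M})$. Consequently,
$$q(t)=Q_n(\mu(\hat G),t,\delta)+O(n^{-M}),\tag{C.2}$$
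uniformly for $t$ near $\tau$ and $\hat G$ in an admissible sequence.

*Step 2: the coverage function.* Let $t=t_n(\mu)$ be bounded in $C^2$, with values near $\tau$. Choose $l$ such that $Q_n$ and $t$ depend only on the first $l$ coordinates of $\mu$. Write $\mu_z=\mu+\varepsilon\zeta(z)$ in those coordinates, and put
$$S_n[t](\mu,\varepsilon)=\int f_l(z,\mu,\varepsilon)\,1\Big\{-z_1\in B_n\big(x+\varepsilon\zeta(z_1)/2,\ Q_n(\mu_z,t(\mu_z),\varepsilon)\big)\Big\}\,dz .$$
By the marginal property of the kernels, this does not depend on $l$. In the two-sided case it is even in $\varepsilon$, by the substitution $z\to-z$. In both cases, the symmetry of $\gamma_{\Sigma(\mu)}$ gives the exact identity
$$S_n[t](\mu,0)=H_n\big(\mu,Q_n(\mu,t(\mu),0),0\big)=1-t(\mu).\tag{C.3}$$

Suppose that $\tau_j(G)=t(\mu(G))+O(n^{-M})$, uniformly over every admissible sequence. We claim that, in the same sense,
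$$c_j(G)=S_n[t](\mu(G),\delta)+O(n^{-M}).\tag{C.4}$$
Indeed, by Lemmas A.1 and A.2, outside an event of probability $O(n^{-M})$ the law $\hat G$ lies in an admissible sequence, $|Z|\le L/2$, and $|Z'-Z|\le n^{-M}$. By (C.2), the coverage event is then
$$\sqrt n\,\rho(x,x+\delta Z_1)\le Q_n\big(\mu+\delta Z,\ t(\mu+\delta Z),\ \delta\big)+O(n^{-M}).$$
The left side equals $D_n(x+\delta Z_1/2,-Z_1)$. Both main terms are uniformly Lipschitz in $Z$, so we may replace $Z$ by $Z'$.

By (C.1) and Lemma A.2(i), $c_j(G)$ lies, up to $O(n^{-M})$, between the two integrals obtained from $S_n[t]$ by adding $\pm Cn^{-M}$ to the radius. By Lemma C.2, the integral is uniformly Lipschitz in such an additive shift. This proves (C.4).

*Step 3: iteration.* Define
$$t_0=\tau,\qquad e_j=S_n[t_j](\cdot,\delta)-(1-\tau),\qquad t_{j+1}=t_j+e_j .$$
We show by induction that, for $0\le j\le J$,
$$e_j/\eta^{j+1}\ \text{ is bounded in }C^{k-4(j+1)}.\tag{C.5}$$
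We use one consequence of Taylor's formula. If $T_n$ is bounded in $C^{i+2}$, and is even in $\varepsilon$ in the two-sided case, then $\{T_n(\cdot,\delta)-T_n(\cdot,0)\}/\eta$ is bounded in $C^i$.

By Lemma C.2, $S_n[t_0]$ is bounded in $C^{k-2}$. Together with (C.3), this gives (C.5) for $j=0$.

Now suppose that (C.5) holds up to some $j<J$. Put $i=k-4(j+1)\ge4$ and $b=e_j/\eta^{j+1}$. For $a$ in a small fixed interval around zero, Lemma C.2 shows that
$$T_n(\mu,a,\varepsilon)=S_n[t_j+ab](\mu,\varepsilon)$$
is bounded in $C^{i-1}$. By (C.3), $\partial_aT_n(\mu,a,0)=-b(\mu)$. Hence $\partial_aT_n(\cdot,a,\delta)=-b+O(\eta)$ in $C^{i-4}$, uniformly in $a$. Integrating over $a\in[0,\eta^{j+1}]$ gives
$$e_{j+1}-e_j=-\eta^{j+1}b+O(\eta^{j+2})=-e_j+O(\eta^{j+2})\quad\text{in }C^{i-4}.$$
This is (C.5) for $j+1$.

In particular, for $j\le J$ the function $t_j$ is bounded in $C^4$ and $t_j=\tau+O(\eta)$. So the truncation in the definition of $\tau_j$ is eventually inactive. By induction with (C.4),
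$$\tau_j(G)=t_j(\mu(G))+O(n^{-M}),\qquad c_j(G)=1-\tau+e_j(\mu(G))+O(n^{-M}),$$
uniformly over every admissible sequence. Taking $j=J$ and $G=F_n$ proves (i) and (ii). The last assertion of the theorem follows from $t_J=\tau+O(\eta)$, Lemma A.1 and (C.2). $\square$
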